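\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\HS}{\mathcal{HS}}

\title{Morse Lyapunov functions can fail robustly: hyperbolicity is not\\ $C^2$-dense among stable vector fields on $\R^{10}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a stability certificate of the form $\|\varphi\|_2^2$, with $\varphi$ a smooth diffeomorphism, presupposes that a Morse Lyapunov function exists. Every globally asymptotically stable (GAS) equilibrium that is hyperbolic has one, so genericity suggests that every GAS system is close to a system with such a certificate. We show that this is false. For each $n\geq 10$ we construct a $C^\infty$-smooth GAS vector field on $\R^n$ such that every $C^2$-small perturbation that turns the origin into a hyperbolic sink also creates a second equilibrium or a periodic orbit. Hence, in these dimensions, the space of GAS vector fields has a nonempty $C^2$-open subset in which no element admits a Morse Lyapunov function, not even locally. No symmetry is imposed on the perturbations.
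\end{abstract}

\section{Introduction}
The converse theorems of \citet{Massera}, \citet{Kurzweil} and \citet{Wilson69} supply a smooth Lyapunov function for every asymptotically stable equilibrium. They do not say that this function belongs to a class that is convenient for computation, and in general it does not. Polynomial certificates may fail to exist \citep{AKP,AEK,LiuFitz}, and so may convex ones \citep{JS}.

A more flexible class consists of the functions $x\mapsto\|\varphi(x)\|_2^2$, with $\varphi$ a diffeomorphism that fixes the equilibrium. It contains all smooth Morse Lyapunov functions \citep[Thm.~3.3]{BCR} and it can be parametrized by invertible neural networks, \textit{e.g.}, see \citet{Rana}, \citet{Cheng} and \citet{Zhong}. \citet[Thm.~3.1]{Ja} proved that every globally asymptotically stable equilibrium that is hyperbolic has a certificate in this class, and \citet{Jb} proved that neural ODEs can represent one on any compact set. Both works also exhibit non-hyperbolic systems without a Morse Lyapunov function. The latter describes the obstruction as mild and points to genericity as a reason to expect the class to be rich enough. In this note we test that expectation.

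\subsection{Setting}
For $r\in\mathbb{N}_{\geq1}\cup\{\infty\}$, let $\St^r_0(\R^n)$ denote the $C^r$-smooth vector fields $f$ for which the origin is \textbf{\textit{globally asymptotically stable}} (GAS) under $\dot x=f(x)$, that is, the origin is Lyapunov stable and attracts every solution. As in \citet{Kvalheim}, this set carries the compact-open $C^r$-topology. Let $\HS^r_0(\R^n)\subset\St^r_0(\R^n)$ consist of those $f$ for which the origin is \textbf{\textit{hyperbolic}}, which here means that $\D f(0)$ is Hurwitz. We write $L_fV:=\langle\nabla V,f\rangle$, and we call a Lyapunov function $V$ a \textbf{\textit{Morse Lyapunov function}} when $\nabla^2V(0)\succ0$. Our question is:

\begin{quote}
\textit{Are the vector fields that admit a Morse Lyapunov function dense in $\St^r_0(\R^n)$?}
\end{quote}

The classical genericity theorems do not decide this. They make the origin hyperbolic, but they do not keep the perturbed vector field inside $\St^r_0(\R^n)$. What is known about this space points towards a positive answer. Every GAS system is topologically conjugate to $\dot x=-x$ \citep{GSW,KS}. Moreover, $\St^r_0(\R^n)$ is path-connected for $n\neq4,5$ \citep[Cor.~7]{Kvalheim}, so in those dimensions every GAS system can be deformed, through GAS systems, into a hyperbolic one. We will see that such a deformation cannot always be small.

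\textbf{Contribution:} We (i) observe that the question is equivalent to density of $\HS^r_0(\R^n)$ in $\St^r_0(\R^n)$ (Proposition~\ref{prop:damping}); (ii) disprove this density for all $n\geq10$ and $r\geq2$ by means of an explicit smooth, non-analytic vector field (Theorem~\ref{thm:main}); and (iii) obtain, for the same $n$ and $r$, a nonempty open subset of $\St^r_0(\R^n)$ on which no $C^1$-diffeomorphism, learned or otherwise, yields a Lyapunov function near the origin (Corollary~\ref{cor:main}). To our knowledge, it was not known before that the absence of Morse Lyapunov functions can be robust.

\subsection{The known example does not survive damping}
The system
\begin{equation}\label{equ:planar}
\dot x_1=-x_1^3+x_2,\qquad \dot x_2=-x_1^3-x_2^3
\end{equation}
has the Lyapunov function $x_1^4/4+x_2^2/2$. It has no Morse Lyapunov function, because its linearization is a nontrivial Jordan block \citep[Prop.~3.5]{Ja}. Yet, adding the damping term $-\mu x$, for any $\mu>0$, makes \eqref{equ:planar} hyperbolic and preserves the Lyapunov function. The same works whenever the sublevel sets are strictly star-shaped near the origin.

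\begin{proposition}[Star-shaped certificates allow for damping]\label{prop:damping}
Let $g\in\St^r_0(\R^n)$. Suppose that $V$ is $C^1$-smooth near $0$ and that
\begin{equation}\label{equ:star}
L_gV(x)\leq0\quad\text{and}\quad\langle\nabla V(x),x\rangle>0\qquad\text{for all small }x\neq0.
\end{equation}
Then $g$ lies in the closure of $\HS^r_0(\R^n)$.
\end{proposition}
\begin{proof}
Let \eqref{equ:star} hold on a closed ball $B$ around $0$. Then $0$ is the strict minimizer of $V$ on $B$. Pick $c$ with $V(0)<c<\min_{\partial B}V$, set $U:=\{x\in B:V(x)<c\}$, and pick a smooth $\chi\geq0$ with compact support in $U$ and $\chi(0)=1$. For $\mu>0$ define $g_\mu(x):=g(x)-\mu\chi(x)x$.

As $L_{g_\mu}V\leq0$ on $B$, the origin is Lyapunov stable under $g_\mu$ and $U$ is forward invariant. A solution that starts outside $U$ follows $g$ until it enters $U$, so every solution enters $U$. By the invariance principle, $\chi(x)x=0$ on its $\omega$-limit set. This set is therefore compact and invariant under $g$, so it contains $0$, and stability implies that the solution converges to $0$. Finally, $\D g(0)$ has no eigenvalue with positive real part, so $\D g_\mu(0)=\D g(0)-\mu I$ is Hurwitz. Thus $g_\mu\in\HS^r_0(\R^n)$, and $g_\mu\to g$ as $\mu\to0$.
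\end{proof}

A Morse Lyapunov function satisfies \eqref{equ:star}, and every element of $\HS^r_0(\R^n)$ has one. So the vector fields with a Morse Lyapunov function have the same closure as $\HS^r_0(\R^n)$. We are thus looking for a stable system that cannot be damped in any way.

\section{A stable vector field with outward drift}\label{sec:example}
Fix $n\geq10$ and write $x=(s,y,w_1,w_2,z_1,z_2,\zeta)\in\R^2\times\C^4\times\R^{n-10}$. Set $T:=|w_1|^2+|w_2|^2$ and, for $T>0$,
\begin{equation*}
S:=\frac{s}{T^{1/3}},\quad Y:=\frac{y}{T^{1/3}},\quad R:=\frac{|w_1|^2-|w_2|^2}{T},\quad Z_j:=\frac{z_j}{T^{1/2}},\quad N:=e^{2/T},\quad\varepsilon:=N^{-1/2}.
\end{equation*}
One may think of $N$ as the depth, since $N\to\infty$ as $T\to0$. Let $\mathcal M:=\{10,10^2,10^3,\dots\}$ and choose $C^\infty$-smooth functions as follows.
\begin{itemize}
\item The \textit{drift} $\Psi:[-1,1]\times\R\to[-1,1]$ has bounded derivatives of all orders. We have $\Psi(R,Y)=1$ if and only if $|R|\geq\frac23$ and $\operatorname{sgn}(R)Y\leq\frac54$. We have $\Psi(R,Y)=-1$ if $|R|\leq\frac13$ or $\operatorname{sgn}(R)Y\geq\frac74$.
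\item The \textit{gain} $a:\R_{>0}\to[0,120]$ satisfies $a(10N)=a(N)$. It equals $120$ on $[2,4]$ and $0$ on $[5,9]$.
\item The \textit{kick} is $k(N):=\sum_{M\in\mathcal M}e^{-M^{1/4}}\beta(N-6M)$, where $\beta\geq0$ is supported in $[0,1]$ and has integral $1$.
\item The function $\eta$ is given by $\eta(v):=e^{-1/v}$ for $v>0$ and $\eta(v):=0$ for $v\leq0$.
\end{itemize}
With the real rates
\begin{equation*}
\gamma:=\frac{T}{4N}\Psi(R,Y),\qquad\lambda_j:=\varepsilon\big((-1)^{j+1}R\,a(N)-1-|Z_j|^2\big)-\eta\big(|z_j|^2-15T\big),
\end{equation*}
we define $\dot x=F(x)$ through
\begin{equation}\label{equ:F}
\begin{aligned}
\dot s&=-s^3+|w_1|^2+|w_2|^2,\\
\dot y&=7s^2y-y^3-6|w_1|^2+6|w_2|^2+|z_1|^2-|z_2|^2,\\
\dot w_1&=\big(2i+\gamma-\varepsilon R(1-R)\big)w_1,\\
\dot w_2&=\big(3i+\gamma+\varepsilon R(1+R)\big)w_2,\\
\dot z_j&=(i+\gamma+\lambda_j)z_j+T^{1/2}k(N),\qquad j=1,2,\\
\dot\zeta&=-\zeta.
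\end{aligned}
\end{equation}
On $\{T=0\}$, all terms with a factor $\gamma$, $\varepsilon$ or $k(N)$ are set to zero.

This vector field is $C^\infty$-smooth. Indeed, on bounded sets, each partial derivative of $T^{1/2}$, $R$, $Z_j$, $\Psi(R,Y)$ and $a(N)$ is $O(T^{-p})$ for some $p$; note that $a(N)$ is a periodic function of $2/T$. In contrast, each partial derivative of $\varepsilon$, $1/N$ and $k(N)$ is $O(T^p)$ for every $p$. For $k(N)$ this holds because the chain rule costs only powers of $N$ and $1/T$, while all derivatives of $k$ are $O(e^{-(N/7)^{1/4}})$. It also follows that
\begin{equation*}
A:=\D F(0)=\operatorname{diag}(0,0,2i,3i,i,i,-1,\dots,-1),
\end{equation*}
which is semisimple.

The idea behind \eqref{equ:F} is as follows. Put $w_2=z_1=z_2=0$ and freeze $T$. Then the pair $(s,y)$ has three rest points, given by $S=1$ and $Y\in\{-3,1,2\}$. As $T$ varies, these yield three families of nearly closed orbits that emanate from the origin. The drift moves solutions \textit{outwards} along the families $Y=-3$ and $Y=1$, and inwards along $Y=2$. When $w_1=0$ instead, the outward families are $Y=-1$ and $Y=3$. The obstruction will come from the fact that the two outward pairs interlace:
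\begin{equation}\label{equ:interlace}
-3<-1<1<3.
\end{equation}

Outward drift would normally make the origin unstable, and the oscillators $z_j$ are there to prevent this. At infinitely many depths, an outgoing solution has its $z_j$ damped, then kicked and then amplified, which throws it onto the inward family. This is a slow passage through a Hopf bifurcation. That the delay in such a passage is sensitive to non-analytic terms and to noise is known from \citet{Neishtadt} and \citet{BER}. Blocking orbits without creating equilibria is in the spirit of the plugs of \citet{Wilson66}.

\subsection{Barriers against outward motion}
The sets $\{T=0\}$ and $\{T>0\}$ are invariant. On the latter we have $\dot T=2\gamma T$ and
\begin{equation}\label{equ:scaled}
\begin{gathered}
\dot N=-\Psi(R,Y),\qquad\dot R=-2\varepsilon R(1-R^2),\qquad\dot Z_j=(i+\lambda_j)Z_j+k(N),\\
\dot S=T^{2/3}(1-S^3)-\tfrac23\gamma S,\qquad\dot Y=T^{2/3}B-\tfrac23\gamma Y,
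\end{gathered}
\end{equation}
where $B:=7S^2Y-Y^3-6R+|Z_1|^2-|Z_2|^2$. The sign of $R$ is constant along solutions. The substitution $(R,Y,Z_1,Z_2)\mapsto(-R,-Y,Z_2,Z_1)$ preserves \eqref{equ:scaled}, up to replacing $\Psi$ by another function with the same defining properties. Hence it suffices to consider $R\geq0$. Note that
\begin{equation}\label{equ:orders}
|\gamma|+k(N)=o(\varepsilon)\quad\text{and}\quad\varepsilon=o(T^{2/3})\qquad\text{as }T\to0,
\end{equation}
uniformly in the other variables. We call $\tau:=\int\varepsilon\,\dd t$ the \textit{slow time}. We say that a solution is \textbf{\textit{settled}} when $|S-1|\leq10^{-2}$ and $|Z_2|\leq10^{-2}$.

\begin{lemma}[Leaving the outward regime is irreversible]\label{lem:settle}
There is a $T_0>0$ such that the following holds along every solution segment on which $0<T\leq T_0$ and $R\geq0$.
\begin{enumerate}[(i)]
\item After $10$ units of slow time, the solution is settled and remains so.
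\item If the solution is settled and $\Psi<1$ at some instant, then $\Psi=-1$ from one unit of slow time later onwards.
\item A settled solution cannot satisfy both $\Psi=1$ and $|Z_1|^2\geq15$ throughout $4$ units of slow time.
\end{enumerate}
\end{lemma}
\begin{proof}
Throughout, we use \eqref{equ:orders} and take $T_0$ sufficiently small.

\textit{(i)} We have $S^2+S+1\geq\frac16(1+(S-1)^2)$ and $\lambda_2\leq-\varepsilon(1+|Z_2|^2)$. Hence both $v=|S-1|$ and $v=|Z_2|$ satisfy $\dd v/\dd\tau\leq-\frac12v(1+v^2)$ whenever $v\geq10^{-2}$. In that range, $q:=v^2/(1+v^2)<1$ satisfies $\dd q/\dd\tau\leq-q$. The claim follows from $e^{-10}<10^{-4}/(1+10^{-4})$.

\textit{(ii)} If $\Psi<1$, then $R<\frac23$ or $Y>\frac54$. In the first case $\dd R/\dd\tau\leq-R$ from then on, so $R\leq\frac13$ after one unit of slow time. For the second case, note that $6.8\leq7S^2\leq7.2$ on a settled solution. For $Y\in[\frac54,\frac74]$ this gives $B\geq6.8Y-Y^3-6.01\geq\frac12$, where the last bound follows from concavity and the values at the two endpoints. So $\dd Y/\dd\tau\geq1$ on this interval. Thus $Y$ reaches $\frac74$ within one unit of slow time and does not drop below this value again.

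\textit{(iii)} Here $Y\leq\frac54$, so that $7S^2Y-Y^3\geq-7.5$ and $B\geq1$. As $B$ grows like $|Y|^3$ for $Y\to-\infty$, there is an absolute constant $c>0$ with $B\geq c(1+Y^2)$. Hence $\dd Y/\dd\tau\geq1+Y^2$, which cannot last longer than $\pi$ units of slow time.
\end{proof}

\begin{lemma}[Barriers]\label{lem:barrier}
For all sufficiently large $M\in\mathcal M$, no solution of \eqref{equ:F} passes from $\{N\geq9M\}$ to $\{N\leq M\}$.
\end{lemma}
\begin{proof}
Otherwise, there is a solution segment that starts at $N=9M$, ends at $N=M$ and stays in $\{M\leq N\leq9M\}$. We may assume that $R\geq0$. On this segment we have $|\dot N|\leq1$ and $\varepsilon\geq1/(3\sqrt M)$. By Lemma~\ref{lem:settle} \textit{(i)}, the solution is settled by the first time that $N=8M$.

From then until the first time that $N=2M$, we must have $\Psi=1$. If not, Lemma~\ref{lem:settle} \textit{(ii)} would keep $N\geq2M-3\sqrt M>M$ on the remainder of the segment. So $N$ runs from $8M$ down to $2M$ at unit speed, with $R\geq\frac23$. We follow $Z_1$ along this run.

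\textit{Damping.} For $8M\geq N\geq6M+1$ we have $a=k=0$, so $q:=|Z_1|^2/(1+|Z_1|^2)<1$ satisfies $\dot q\leq-2\varepsilon q$. This stage takes at least $(2M-1)/(3\sqrt M)$ units of slow time. At its end, $|Z_1|\leq e^{-\sqrt M/2}$.

\textit{Kick.} Let $t\in[0,1]$ parametrize the stage $6M+1\geq N\geq6M$. Here $a=0$, so $\lambda_1\leq0$ and $|Z_1|\leq e^{-\sqrt M/2}+e^{-M^{1/4}}\leq1$. It follows that $-1\leq\lambda_1\leq0$. Variation of constants gives
\begin{equation*}
Z_1(1)=e^{i+\int_0^1\lambda_1}Z_1(0)+\int_0^1e^{i(1-t)}\,e^{\int_t^1\lambda_1}\,e^{-M^{1/4}}\beta(1-t)\,\dd t.
\end{equation*}
The integral has real part at least $\cos(1)e^{-1}e^{-M^{1/4}}$, whereas the first term has modulus at most $e^{-\sqrt M/2}$. As $\cos(1)e^{-1}>\frac16$, we get $|Z_1|\geq\frac16e^{-M^{1/4}}$ at $N=6M$.

\textit{Amplification.} For $6M\geq N\geq2M$ we have $k=0$. Whenever $|Z_1|^2\leq15$, the term with $\eta$ vanishes and
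\begin{equation*}
\tfrac{\dd}{\dd t}\log|Z_1|\geq\varepsilon\big(R\,a(N)-16\big).
\end{equation*}
Between $N=6M$ and $N=4M$ we have $\varepsilon\leq1/(2\sqrt M)$, so $\log\min\{|Z_1|,\sqrt{15}\}$ drops by at most $16\sqrt M$. Between $N=4M$ and $N=2M$, the right-hand side is at least $64\varepsilon\geq32/\sqrt M$. Since $16\sqrt M>M^{1/4}+\log(6\sqrt{15})$, we conclude that $|Z_1|^2\geq15$ for all $N\in[2M,3M]$.

This last stretch takes at least $\sqrt M/3$ units of slow time, which contradicts Lemma~\ref{lem:settle} \textit{(iii)}.
\end{proof}

\subsection{Stability}
\begin{proposition}[The origin is stable]\label{prop:stable}
There is an $f\in\St^\infty_0(\R^n)$ that coincides with $F$ on a neighbourhood of $0$.
\end{proposition}
\begin{proof}
We first show that $0$ is locally asymptotically stable under $F$. The variable $\zeta$ is decoupled and can be ignored.

Let $M\in\mathcal M$ be large and set $T_M:=2/\log M\leq T_0$. By Lemma~\ref{lem:barrier}, a solution with $T(0)\leq2/\log(9M)$ satisfies $T\leq T_M$ for as long as it exists. Next, $|z_j|$ is nonincreasing whenever $|z_j|^2\geq144T$. This is clear for $T=0$, and for $T>0$ it follows from $\lambda_j\leq-25\varepsilon$ and \eqref{equ:orders}. Hence
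\begin{equation*}
|z_j|\leq\max\{|z_j(0)|,12\,T_M^{1/2}\}\quad\text{and, likewise,}\quad|s|\leq\max\{|s(0)|,T_M^{1/3}\}.
\end{equation*}
Finally, if $|s|$, $|z_1|$, $|z_2|$ and $T^{1/2}$ are at most $d\leq1$, then $|y|$ decreases whenever $|y|\geq4d^{2/3}$. As $T_M\to0$ for $M\to\infty$, the origin is Lyapunov stable.

Now take a solution that starts close to $0$, with $T>0$ and, without loss of generality, $R\geq0$. As $N(t)\leq N(0)+t$, its slow time is unbounded, so it settles. Since $N$ is positive, $\Psi=1$ cannot hold forever. By Lemma~\ref{lem:settle} \textit{(ii)}, eventually $\dot N=1$, and so $T\to0$.

Hence the $\omega$-limit set of any solution that starts close to $0$ is a compact invariant subset of $\{T=0\}$. On such a set $\frac{\dd}{\dd t}|z_j|=-\eta(|z_j|^2)|z_j|$ and $\dot s=-s^3$. Considering points where $|z_j|$ and $|s|$ are maximal shows that $z_1=z_2=s=0$. Then $\dot y=-y^3$, so $y=0$ as well. Thus the solution converges to $0$.

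The basin $B^*$ of an asymptotically stable equilibrium is diffeomorphic to $\R^n$ \citep[Thm.~2.2]{Wilson67}. Let $\Theta:B^*\to\R^n$ be a diffeomorphism, normalized by an affine map so that $\Theta(0)=0$ and $\D\Theta(0)=I$. Cutting off $\Theta^{-1}-\mathrm{id}$ on a small ball gives a diffeomorphism $\Theta_1$ of $\R^n$ that equals $\Theta^{-1}$ near $0$. The pushforward $f:=(\Theta_1\circ\Theta)_*F$ has the required properties.
\end{proof}

\section{Periodic orbits of nearby vector fields}
We now reduce the search for equilibria and periodic orbits of a perturbation $g$ of $f$ to a few scalar equations. The method is the Lyapunov--Schmidt reduction familiar from the Hopf bifurcation, \textit{e.g.}, see \citet[Ch.~VIII]{GS}. What matters here is that it eliminates $z_1$ and $z_2$. The reduced equations therefore see the outward drift, but not the mechanism that makes $f$ stable.

Write $u=(s,y)$, and let the superscripts $s$ and $y$ denote the components of a vector in $\R^2$. We usually suppress the dependence on $g$.

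\begin{lemma}[Reduction]\label{lem:reduction}
Let $K$ be a closed ball around $0$ on which $f=F$. There are a neighbourhood $U$ of $0\in\R^2$, a number $\rho_0>0$ and, for $j=1,2$, maps
\begin{equation*}
G:U\to\R^2,\qquad P_j:U\times[0,\rho_0]\to\R^2,\qquad Q_j:U\times[0,\rho_0]\to\R
\end{equation*}
that are defined for all $g$ near $f$ in $C^2(K;\R^n)$, are jointly continuous in their arguments and $g$, and have the following properties.
\begin{enumerate}[(i)]
\item If $G(u)=0$ for some $u\neq0$, then $g$ has an equilibrium in $K\setminus\{0\}$. If $P_j(u,\rho)=0$ and $Q_j(u,\rho)=0$ for some $\rho>0$, then $g$ has a nonconstant periodic orbit in $K$.
\item For $g=f$ and $\rho>0$, evaluating at $T=\rho^2$ and $R=(-1)^{j+1}$, we have $Q_j=\gamma$ and
\begin{equation*}
P_j=\big(\rho^2-s^3,\;7s^2y-y^3+(-1)^j6\rho^2+E\big),\qquad|E|\leq\rho^2k(N)^2.
\end{equation*}
\item We have $P_j(u,0)=G(u)$. Both $P_j^s$ and $(-1)^jP_j^y$ are strictly increasing in $\rho$.
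\item If $g(0)=0$ and $\D g(0)$ is Hurwitz, then $Q_j(0,0)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $j$, set $\omega_1:=2$ and $\omega_2:=3$, and let $\mathbb S^1=\R/2\pi\mathbb Z$ have coordinate $\theta$. The map
\begin{equation*}
\mathcal F(X,\omega,g):=g\circ X-\omega X'
\end{equation*}
is $C^2$-smooth from a neighbourhood of $(0,\omega_j,f)$ in $C^1(\mathbb S^1;\R^n)\times\R\times C^2(K;\R^n)$ to $C^0(\mathbb S^1;\R^n)$. Its zeros are the loops for which $t\mapsto X(\omega t)$ solves $\dot x=g(x)$.

The derivative with respect to $X$ at the base point is $A-\omega_j\frac{\dd}{\dd\theta}$. None of the frequency ratios $\frac32,\frac23,\frac12,\frac13$ is an integer. So the kernel consists of the loops with constant $u$, with $w_j=we^{i\theta}$ and with all other components zero. We identify it with $\R^2\times\C$ and let $\Pi$ be the $L_2$-orthogonal projection onto it. Componentwise, one sees that $A-\omega_j\frac{\dd}{\dd\theta}$ is an isomorphism between the kernels of $\Pi$ in the two loop spaces.

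By the implicit function theorem, for $(u,w,\omega,g)$ near $(0,0,\omega_j,f)$ there is a unique small loop $X$ with
\begin{equation}\label{equ:range}
\Pi X=(u,w),\qquad(I-\Pi)\mathcal F(X,\omega,g)=0,
\end{equation}
and $X$ is $C^2$-smooth in $(u,w,\omega,g)$. Take $w=\rho\in\R$ and write $\Pi\mathcal F(X,\omega,g)=(\mathcal G,\mathcal W)$.

By uniqueness, $X$ is equivariant under shifts of $\theta$. Shifting by $\pi$ shows that $\mathcal G$ is even in $\rho$ and that $\mathcal W$ is odd in $\rho$. For $\rho=0$ the loop is constant. It is then the unique small point above $u$ at which the last $n-2$ components of $g$ vanish. Thus $G(u):=\mathcal G|_{\rho=0}$ depends neither on $\omega$ nor on $j$.

Write $\mathcal W=\rho\Lambda$, where $\Lambda$ is $C^1$-smooth and even in $\rho$. At $(u,\rho,g)=(0,0,f)$ we have $\Lambda=i(\omega_j-\omega)$. So the equation $\Im\Lambda=0$ has a local $C^1$-smooth solution $\omega=\Omega(u,\rho,g)$. Define $P_j:=\mathcal G|_{\omega=\Omega}$ and $Q_j:=\Lambda|_{\omega=\Omega}$.

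\textit{(i)} In both cases $\mathcal F=0$. In the first, $X$ is a nonzero constant. In the second, $X$ has a nonzero first Fourier coefficient.

\textit{(ii)} Consider the loop with constant $u$, $w_j=\rho e^{i\theta}$, $w_{3-j}=0$ and $\zeta=0$, where $z_1,z_2$ are the small constants that make $\dot z_1=\dot z_2=0$ in \eqref{equ:F}. These constants exist by the implicit function theorem, as those equations involve $w_1,w_2$ only through their moduli. This loop solves \eqref{equ:range}, so it equals $X$, and we find $\Lambda=i(\omega_j-\omega)+\gamma$. Moreover, $|z_m|\leq T^{1/2}k(N)$ for $m=1,2$, because $|i+\gamma+\lambda_m|\geq1$. The claim follows with $E=|z_1|^2-|z_2|^2$.

\textit{(iii)} We have $\partial_\rho P_j=\partial_\rho\mathcal G+\partial_\omega\mathcal G\,\partial_\rho\Omega$. Both $\partial_\rho\mathcal G$ and $\partial_\omega\mathcal G$ are $C^1$-smooth and vanish at $\rho=0$. Therefore $\partial_\rho P_j=2\rho H_j$, with $H_j$ continuous in $(u,\rho,g)$. By \textit{(ii)}, $H_j(0,0,f)=(1,(-1)^j6)$. After shrinking the neighbourhoods, both components of $H_j$ keep their signs.

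\textit{(iv)} Let $g(0)=0$, so that $X=0$ for $(u,\rho)=(0,0)$. If $Q_j(0,0)=0$, then differentiating $\mathcal F=(\mathcal G,\mathcal W)$ with respect to $\rho$ shows that $X_1:=\partial_\rho X$ is a nonzero periodic solution of $\Omega X_1'=\D g(0)X_1$. Hence $Q_j(0,0)\neq0$ whenever $\D g(0)$ is Hurwitz.

To find the sign, fix a small $\mu_0>0$. For the vector field $f-\mu_0\,\mathrm{id}$ we have $Q_j(0,0)=-\mu_0$. So $Q_j(0,0)<0$ for $g-\mu_0\,\mathrm{id}$ when $g$ is close enough to $f$. Along the path $g-\mu\,\mathrm{id}$, $\mu\in[0,\mu_0]$, the linearization stays Hurwitz, so the sign cannot change.
\end{proof}

\section{An obstruction to hyperbolicity}
The equation $P_j=0$ describes, roughly, a curve in the $u$-plane. If there are no periodic orbits, then $Q_j$ cannot change sign along this curve. If the origin is a hyperbolic sink, then $Q_j<0$ at the origin. So the two outward ends of the curve cannot run into the origin, as they do for $f$, and have to join each other. By \eqref{equ:interlace}, the arcs for $j=1$ and $j=2$ then cross, which is only possible at an equilibrium. The proof below makes this precise without assuming any transversality.

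\begin{theorem}[Hyperbolicity is not dense among stable vector fields]\label{thm:main}
Let $n\geq10$. There is an $f\in\St^\infty_0(\R^n)$, with $\D f(0)$ semisimple, that has the following property. For every compact neighbourhood $K$ of $0$ there is a $\delta_K>0$ such that every $C^2$-smooth vector field $g$ with
\begin{equation*}
g(0)=0,\qquad\D g(0)\text{ Hurwitz},\qquad\|g-f\|_{C^2(K)}<\delta_K
\end{equation*}
has an equilibrium in $K\setminus\{0\}$ or a nonconstant periodic orbit in $K$. In particular, $\HS^r_0(\R^n)$ is not dense in $\St^r_0(\R^n)$ for any $r\in\mathbb N_{\geq2}\cup\{\infty\}$.
\end{theorem}
\begin{proof}
Take $f$ from Proposition~\ref{prop:stable}. We may shrink $K$ to a ball as in Lemma~\ref{lem:reduction}. Choose a small $\ell>0$ such that
\begin{equation*}
D:=[-\ell,\ell]\times[-4\ell,4\ell]\subset U,\qquad\ell^3<\rho_0^2,\qquad k(e^{2/\ell^3})=0,
\end{equation*}
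and such that $k(N)\leq1$ for $T\leq\ell^3$.

\textit{Step 1: passing to the plane.} For $g$ near $f$ we have $P_j^s(\cdot,\rho_0)>0$ on $D$. If $G^s(u)\leq0$, let $\rho_j(u)$ be the zero of $P_j^s(u,\cdot)$, which exists and is unique by Lemma~\ref{lem:reduction} \textit{(iii)}. Otherwise, let $\rho_j(u):=0$. By strict monotonicity, $\rho_j$ is continuous in $(u,g)$. Hence so are
\begin{equation*}
p_j(u):=P_j^y(u,\rho_j(u))\quad\text{and}\quad q_j(u):=Q_j(u,\rho_j(u)).
\end{equation*}
Define
\begin{align*}
\Gamma_j&:=\{u\in D:G^s(u)\leq0,\ q_j(u)\geq0,\ p_j(u)=0\},\\
O_j&:=\{u\in D:G^s(u)<0,\ q_j(u)>0,\ (-1)^jG^y(u)<0\}.
\end{align*}
The sets $\Gamma_j$ are compact. The sets $O_j$ are open in $D$, and $O_1\cap O_2=\emptyset$.

\textit{Step 2: the boundary of $D$.} First let $g=f$ and use Lemma~\ref{lem:reduction} \textit{(ii)}. Then $G=(-s^3,7s^2y-y^3)$, so $G^s\leq0$ means $s\geq0$, and there $\rho_j^2=s^3$. For $|y|=4\ell$ and $0\leq s\leq\ell$ we have $|p_j|\geq(64-28-6-1)\ell^3>0$. On the side $s=\ell$ we have $E=0$ and, with $Y=y/\ell$,
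\begin{equation*}
p_1=-\ell^3(Y+3)(Y-1)(Y-2),\qquad p_2=-\ell^3(Y+2)(Y+1)(Y-3).
\end{equation*}
By the choice of $\Psi$, the function $q_1$ is positive at $Y=-3,1$ and negative at $Y=2$. The function $q_2$ is positive at $Y=-1,3$ and negative at $Y=-2$. Let $u_1,u_2,u_3,u_4$ be the points on this side with $Y=-3,-1,1,3$, respectively. Then
\begin{equation*}
\Gamma_j\cap\partial D=\{u_j,u_{j+2}\}\subset O_j\qquad\text{for }g=f.
\end{equation*}

Fix short, disjoint, closed segments $J_m\subset\partial D$ centred at the points $u_m$. By continuity and compactness, we can choose $\delta_K>0$ such that $\|g-f\|_{C^2(K)}<\delta_K$ implies, for $j=1,2$, that
\begin{enumerate}[(a)]
\item $\Gamma_j\cap\partial D\subset J_j\cup J_{j+2}$; and
\item $J_j\subset O_j$, and $p_j$ has opposite signs at the two endpoints of $J_j$.
\end{enumerate}

Now let $g$ be as in the statement. Suppose that it has neither an equilibrium in $K\setminus\{0\}$ nor a nonconstant periodic orbit in $K$.

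\textit{Step 3: we have $\Gamma_j\subset O_j$.} Let $u\in\Gamma_j$, so that $P_j(u,\rho_j(u))=0$. If $\rho_j(u)=0$, then $G(u)=0$ and hence $u=0$. Lemma~\ref{lem:reduction} \textit{(iv)} then gives $q_j(u)<0$, which is impossible. Thus $\rho_j(u)>0$. Lemma~\ref{lem:reduction} \textit{(iii)} now yields $G^s(u)<0$ and $(-1)^jG^y(u)<0$. Lemma~\ref{lem:reduction} \textit{(i)} yields $q_j(u)\neq0$. So $u\in O_j$.

\textit{Step 4: the sets $\Gamma_1$ and $\Gamma_2$ meet.} A zero of $p_j$ in the closure of $O_j$ lies in $\Gamma_j$, and therefore in $O_j$. Hence there is a $c>0$ such that $|p_j|\geq c$ on the boundary of $O_j$ relative to $D$. Let $\vartheta:\R\to[0,1]$ be equal to $0$ on $(-\infty,-c]$, equal to $1$ on $[c,\infty)$ and affine in between. Then
\begin{equation*}
u\mapsto\begin{cases}\vartheta(p_j(u))\bmod1&\text{if }u\in O_j,\\0&\text{otherwise}\end{cases}
\end{equation*}
is a continuous map from $D$ to $\R/\mathbb Z$, and it takes the value $\frac12$ only on $\Gamma_j$. As $D$ is simply connected, this map lifts to a continuous function $\alpha_j:D\to\R$. We choose the lift that equals $\vartheta\circ p_j$ on $J_j$.

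The set $\partial D\setminus(J_j\cup J_{j+2})$ consists of two arcs. By (a), the function $\alpha_j-\frac12$ has no zero on either arc. By (b), it is positive on one arc and negative on the other. Cut $\partial D$ into four consecutive closed arcs $E_m\supset J_m$, each disjoint from the other three segments. Then $\alpha_1-\frac12$ has opposite signs on $E_2$ and $E_4$, while $\alpha_2-\frac12$ has opposite signs on $E_1$ and $E_3$.

Identify $D$ homeomorphically with a square whose sides are $E_1,\dots,E_4$. By the Poincar\'e--Miranda theorem \citep{Kulpa}, two continuous functions with these signs have a common zero. This point lies in $\Gamma_1\cap\Gamma_2\subset O_1\cap O_2=\emptyset$, a contradiction.

Finally, an element of $\HS^r_0(\R^n)$ has a Hurwitz linearization, no second equilibrium and no periodic orbit. So for $r\geq2$ it cannot be $\delta_K$-close to $f$ in $C^2(K)$.
\end{proof}

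Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:damping} answers our question. The result even rules out certificates that are only local and non-strict.

\begin{corollary}[An open set without Morse Lyapunov functions]\label{cor:main}
Let $n\geq10$ and $r\in\mathbb N_{\geq2}\cup\{\infty\}$. There is a nonempty open subset $\mathcal U$ of $\St^r_0(\R^n)$ such that no $g\in\mathcal U$ satisfies $L_gV\leq0$ on a neighbourhood of $0$, when $V$ is
\begin{enumerate}[(i)]
\item a $C^2$-smooth function with $\nabla V(0)=0$ and $\nabla^2V(0)\succ0$;
\item of the form $x\mapsto\|\varphi(x)-\varphi(0)\|_2^2$, for a $C^1$-diffeomorphism $\varphi$; or
\item a convex $C^1$-smooth function with a strict minimum at $0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Fix a compact neighbourhood $K$ of $0$ and set $\mathcal U:=\{g\in\St^r_0(\R^n):\|g-f\|_{C^2(K)}<\delta_K\}$. This set is open, contains $f$ and is disjoint from $\HS^r_0(\R^n)$. It is therefore also disjoint from the closure of $\HS^r_0(\R^n)$.

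By Proposition~\ref{prop:damping}, it remains to check that $\langle\nabla V(x),x\rangle>0$ for small $x\neq0$. In case \textit{(i)} this quantity equals $\langle x,\nabla^2V(0)x\rangle+o(\|x\|_2^2)$. In case \textit{(ii)} it equals $2\|\D\varphi(0)x\|_2^2+o(\|x\|_2^2)$. In case \textit{(iii)} it is at least $V(x)-V(0)$.
\end{proof}

Item \textit{(ii)} covers the NODE-based candidates of \citet{Jb}, at any depth and width. Note also that the eigenvalue obstruction of that work does not apply to $f$, since $\D f(0)$ is semisimple.

\begin{remark}[Learning stable dynamics]
One often fits a model that is GAS by construction, because it comes with a convex or diffeomorphic Lyapunov function, \textit{e.g.}, see \citet{Rana} and \citet{Cheng}. For $n\geq10$, Corollary~\ref{cor:main} shows that a family of models in $\St^2_0(\R^n)$ with certificates of type \textit{(i)}, \textit{(ii)} or \textit{(iii)} is never a $W^{2,\infty}$-universal approximator for $\St^\infty_0(\R^n)$. By Theorem~\ref{thm:main}, the same is true for any family in $\HS^2_0(\R^n)$, whatever its certificates.
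\end{remark}

\begin{remark}[Derivatives are needed]
Theorem~\ref{thm:main} has no $C^0$ counterpart. Let $n\geq6$ and let $V$ be a smooth Lyapunov function for some $f\in\St^r_0(\R^n)$. The set $\{V\leq c\}$ is contractible and bounded by a homotopy sphere \citep{Wilson67}. So there is a diffeomorphism $\varphi$ from this set onto the closed unit ball \citep[\S9]{Milnor}, and we may take $\varphi(0)=0$. On a collar of the boundary we have $L_f\|\varphi\|_2^2<0$. Across this collar, interpolate between $f$ and $-\mu(\D\varphi)^{-1}\varphi$, and use the latter further inside. The result lies in $\HS^r_0(\R^n)$. It is uniformly close to $f$ when first $c>0$ and then $\mu>0$ is taken small.
\end{remark}

\section{Conclusion}
In dimension ten and higher, some smooth GAS systems are not $C^2$-limits of hyperbolic GAS systems, and the absence of Morse Lyapunov functions can persist under all $C^2$-small perturbations that preserve stability. The reason is topological: two families of nearly closed orbits would have to cross. Our example relies on flat terms, and we do not know if an analytic one exists. The case $r=1$ and the dimensions $2\leq n\leq9$ are not settled by our argument either.

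\end{document}
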